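\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\st}{\leq_{st}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Z}{\mathbf{Z}}

\begin{document}
\title{Stochastic Ordering of Ising and Random-Cluster Measures via Relative Log-Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We obtain necessary and sufficient conditions for stochastic ordering between two positively dependent distributions. If two positive MTP$_2$ densities are invariant under a transitive group of coordinate permutations, and their log ratio is directionally concave and continuous up to the boundary, then its sign at the origin decides the ordering. In infinite volume the pressure takes the place of the density at the origin. As a consequence we determine exactly which pairs of ferromagnetic Ising measures with distinct parameters are ordered on an amenable transitive graph, and which pairs of random-cluster measures with distinct parameters and $q\geq1$ are ordered on $\Z^d$, $d\geq2$. The answers hold at all temperatures and do not depend on boundary conditions. For the Ising model this settles, on such graphs, a question that Warfheimer answered for regular trees. Without symmetry the method gives a sufficient condition. It yields an explicit range of couplings, best possible on regular trees, in which the zero-field plus states of a nonamenable graph of bounded degree are ordered.
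\end{abstract}

\section{Multivariate stochastic orders and a criterion at the origin}

Stochastic comparisons of dependent random vectors are a basic tool in reliability, statistics and statistical mechanics. They are usually proved by checking the condition of Holley (1974), that is, the multivariate likelihood ratio order of Karlin and Rinott (1980). That condition concerns the least favorable configuration at every site, and it can be far from necessary. In one dimension more is known. Using the relative log-concavity of Whitt (1985), Yu (2009) showed that when the log ratio of two densities is concave, its value at the left end point decides both the usual stochastic order and the hazard rate order. Klenke and Mattner (2010) found related end point criteria for classical discrete laws. We show that this principle extends to interacting systems, and we use it to find the exact comparison inequalities for the Ising and random-cluster models.

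In this section $I$ is $(0,\infty)$, $\{0,1,\ldots\}$, or $\{0,\ldots,m\}$ with $m\geq1$. Densities on $I^n$ refer to Lebesgue or counting measure. Vectors are ordered coordinatewise, $|x|=\sum_i x_i$, and monotonicity is meant in the weak sense.

\begin{definition}
Let $X$ and $Y$ have positive densities on $I^n$.
\begin{itemize}
\item We write $X\st Y$ if $E\varphi(X)\leq E\varphi(Y)$ for all bounded measurable increasing $\varphi$. The same notation is used for laws, also on infinite product spaces.
\item We write $X\leq_{hr}Y$ if $[X\mid X\geq a]\st[Y\mid Y\geq a]$ for all $a\in(I\cup\{0\})^n$.
\end{itemize}
\end{definition}

The second relation is one of several multivariate versions of the hazard rate order. Taking $a=0$ shows that it implies the first.

\begin{definition}
A function $U$ is supermodular if $U(x\vee y)+U(x\wedge y)\geq U(x)+U(y)$ for all $x,y$. A positive density is MTP$_2$ if its logarithm is supermodular. A function $l$ is directionally concave if, for every coordinate vector $e_i$ and every $u>0$, the increment $l(x+ue_i)-l(x)$ decreases in $x$.
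\end{definition}

We use the following standard facts (Fortuin et al.\ 1971; Karlin and Rinott 1980). Under an MTP$_2$ density, increasing functions have nonnegative covariance; this is the FKG inequality. In particular, reweighting such a density by an increasing function makes it stochastically larger. The MTP$_2$ property passes to marginals and to restrictions to products of intervals. Finally, the conditional expectation of an increasing function, given some of the coordinates, is increasing in those coordinates.

\begin{theorem}\label{finite}
Let $X$ and $Y$ have positive densities $f$ and $g$ on $I^n$, both invariant under one transitive group of permutations of the coordinates. Suppose that $f$ is MTP$_2$ and that $l=\log(f/g)$ is directionally concave. If $I=(0,\infty)$, suppose also that $l$ extends to a finite continuous function on $[0,\infty)^n$. Then
$$X\st Y\iff X\leq_{hr}Y\iff l(0)\geq0.$$
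\end{theorem}

For $n=1$ the symmetry and MTP$_2$ assumptions are vacuous, and this is the criterion of Yu (2009). For independent Bernoulli $X$ and exchangeable $Y$ it is Theorem 1.3 of Liggett and Steif (2006). The point here is that both vectors may be strongly dependent. Note that Holley's condition would require $l$ to be decreasing everywhere.

The proof joins the two densities by a path along which the density at the origin is constant. The following consequence of the FKG inequality controls the derivative along this path.

\begin{lemma}\label{cov}
Let $X\geq0$ be bounded, with an MTP$_2$ density on a product of intervals and $EX_i>0$. Let $\varphi$ be bounded and increasing. Let $\Delta$ be increasing on $\{x:x_i>0\}$, and assume that $x_i\Delta(x)$, taken to be zero when $x_i=0$, is bounded. Then
$$\Cov\big(\varphi(X),X_i\Delta(X)\big)\geq w_i\,E[X_i\Delta(X)],\qquad w_i=\frac{\Cov(\varphi(X),X_i)}{EX_i}\geq0.$$
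\end{lemma}

\begin{proof}
Let $\hat E$ denote expectation after reweighting by $x_i$. The new density is MTP$_2$ on $\{x_i>0\}$, and $w_i=\hat E\varphi-E\varphi$. By the FKG inequality $w_i\geq0$, and
$$\Cov(\varphi,X_i\Delta)=EX_i\cdot\hat E[(\varphi-E\varphi)\Delta]\geq EX_i\cdot w_i\,\hat E\Delta=w_i\,E[X_i\Delta].\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{finite}]
If $l(0)<0$, then a small cube $[0,\epsilon]^n$ is less likely under $f$ than under $g$, so $X\st Y$ fails. It remains to show that $l(0)\geq0$ implies $X\leq_{hr}Y$.

We may assume that $I$ is bounded. Indeed, reweighting $f$ by $e^{-\epsilon|x|}$ preserves the hypotheses and makes $l(0)>0$. Conditioning both vectors on $[0,M]^n$ then changes $l$ by a constant that tends to zero as $M\to\infty$. The conclusion survives the limits $M\to\infty$ and $\epsilon\downarrow0$.

Put $U=l(0)-l$. Given an ordering $\pi$ of the coordinates, let $x^{\pi,i}$ be $x$ with coordinate $i$ and all later coordinates set to zero. For $x_i>0$ define
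$$\Delta_i(x)=\frac1{n!}\sum_\pi\frac{U(x^{\pi,i}+x_ie_i)-U(x^{\pi,i})}{x_i}.$$
Each quotient increases in $x_j$, $j\neq i$, because $U$ is supermodular. It increases in $x_i$ because $U$ is convex in that variable. Telescoping gives
\begin{equation}\label{shapley}
U(x)=\sum_{i=1}^n x_i\Delta_i(x).
\end{equation}
For binary $x$, $\Delta_i$ is the value of Shapley (1953), whose monotonicity for supermodular $U$ is known in game theory (Sprumont 1990).

For $t\in[0,1]$, the quantity $E\exp(tU(X)+s|X|)$ increases strictly in $s$, from $\Pr(X=0)<1$ to $\infty$. Hence there is a unique $s(t)$ for which
$$f_t(x)=f(x)\exp\big(tU(x)+s(t)|x|\big)$$
is a density, and $s(t)$ is smooth by the implicit function theorem. We have $s(0)=0$. Since $Ee^{U(X)}=e^{l(0)}\geq1$, we also have $s(1)\leq0$. Each $f_t$ is MTP$_2$ and invariant. By (\ref{shapley}),
$$\frac{\partial}{\partial t}\log f_t(x)=\sum_{i=1}^nD_i(x),\qquad D_i(x)=x_i\big(\Delta_i(x)+s'(t)\big).$$
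The sum has mean zero under $f_t$. By transitivity its terms have equal means, so $E_tD_i=0$ for every $i$.

Lemma \ref{cov}, applied to the indicator of $\{x\geq a\}$, now gives $E_t[D_i\mid X\geq a]\geq0$. A second application, to the law conditioned on $X\geq a$, gives
$$\frac{\rm d}{{\rm d}t}E_t[\varphi\mid X\geq a]=\sum_{i=1}^n\Cov_t(\varphi,D_i\mid X\geq a)\geq0$$
for every bounded increasing $\varphi$. Thus $f\leq_{hr}f_1$. Finally $g/f_1$ is proportional to the increasing function $e^{-s(1)|x|}$, so $f_1\leq_{hr}g$.
\end{proof}

{\bf Example 1.} Let $f(x;\theta)=f_0(x)e^{b(\theta)|x|}h(\theta)$ be an exponential family, where $f_0$ is MTP$_2$ and invariant under a transitive group. Let $X$ have density $f(x;\theta)$ and let $Y$ have the mixture density $\int f(x;t)\,{\rm d}\nu(t)$, with $\int h\,{\rm d}\nu<\infty$. Then $l$ is a concave function of $|x|$. Hence $X\st Y$ if and only if $\int h\,{\rm d}\nu\leq h(\theta)$. The mixture criterion of Yu (2009) therefore holds unchanged for these dependent vectors.

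{\bf Example 2.} An exponential random graph model gives a graph $x$ on a fixed finite vertex set the probability $Z(\theta)^{-1}\exp\sum_k\theta_kT_k(x)$. Here $T_1$ counts edges and the other $T_k$ count copies of subgraphs such as triangles. These counts are supermodular and vanish on the empty graph, and vertex permutations act transitively on the possible edges. If $0\leq\theta_k\leq\theta_k'$ for $k\geq2$, then the model with parameter $\theta'$ dominates the one with parameter $\theta$ if and only if $Z(\theta)\leq Z(\theta')$.

{\bf Example 3.} Neither of the two multivariate hypotheses can be dropped. For symmetry, compare two independent Bernoulli variables of unequal means with the same pair in reverse order. For MTP$_2$, let $f(x)$ be proportional to $\epsilon^{x_1x_2+x_2x_3+x_3x_4+x_4x_1}$ on $\{0,1\}^4$. Let the $Y_i$ be independent Bernoulli$(p)$ variables, with $p$ chosen so that $l(0)=0$. As $\epsilon\downarrow0$ we have $p\to1-7^{-1/4}$. The increasing event $\{x_1x_3=1\text{ or }x_2x_4=1\}$ has limiting probability $2/7>0.285$ for $X$, but $2p^2-p^4<0.275$ for $Y$.

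Section 2 proves a version of Theorem \ref{finite} for infinite systems. Section 3 applies it to the Ising model on an amenable transitive graph. If $\mu_1,\mu_2$ are Gibbs measures with distinct parameter pairs $(J_1,h_1),(J_2,h_2)$, where the couplings $J_1,J_2$ are nonnegative, then
$$\mu_1\st\mu_2\iff h_2-h_1\geq|F(J_2,h_2)-F(J_1,h_1)|,$$
with $F$ the suitably normalized free energy. Section 4 gives the corresponding result for random-cluster measures on $\Z^d$. Section 5 gives a sufficient condition that needs no symmetry.

\section{Comparing attractive systems in infinite volume}

Liggett and Steif (2006) proved that a stationary FKG measure on $\{0,1\}^{\Z^d}$ dominates an i.i.d.\ measure exactly when it gives no larger probability to empty cubes. Their sequential coupling relies on the conditional probabilities of the i.i.d.\ measure being constant. Here we compare two interacting measures. Finite regions have no transitive symmetry, so Theorem \ref{finite} does not apply directly. Instead we play the two extreme boundary conditions against each other.

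Let $S$ be a countably infinite set with a transitive permutation group $\Gamma$. A configuration is a subset $\omega$ of $S$, and $\Lambda$ denotes a finite nonempty subset.

\begin{definition}
An attractive potential is a $\Gamma$-invariant supermodular function $H$ on the finite subsets of $S$, with $H(\emptyset)=0$ and with bounded increments $H(A\cup\{i\})-H(A)$. For $A\subset\Lambda$ put
$$H^0_\Lambda(A)=H(A),\qquad H^1_\Lambda(A)=\lim_{W\uparrow S\setminus\Lambda}\,[H(A\cup W)-H(W)],$$
an increasing limit over finite sets $W$. We say that $H$ has negligible boundary along a sequence $(\Lambda_k)$ if
$$\delta_{\Lambda_k}(H)=o(|\Lambda_k|),\qquad\text{where }\ \delta_\Lambda(H)=H^1_\Lambda(\Lambda)-H(\Lambda).$$
\end{definition}

For real $s$ we write $H+s$ for the potential $A\mapsto H(A)+s|A|$; it has the same $\delta_\Lambda$ as $H$. For $b=0,1$ let $Z^b_\Lambda(H)=\sum_{A\subset\Lambda}\exp H^b_\Lambda(A)$. The measure $\mu^b_{\Lambda,H}$ gives probability $\exp(H^b_\Lambda(A))/Z^b_\Lambda(H)$ to the configuration $A$ if $b=0$, and to $A\cup\Lambda^c$ if $b=1$.

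On $\Lambda$ these measures are MTP$_2$, and $H^1_\Lambda-H^0_\Lambda$ is increasing. For $\Lambda\subset\Lambda'$, we obtain $\mu^b_{\Lambda,H}$ from $\mu^b_{\Lambda',H}$ by conditioning $\Lambda'\setminus\Lambda$ to be empty ($b=0$) or full ($b=1$). The FKG inequality therefore gives
\begin{equation}\label{chain}
\mu^0_{\Lambda,H}\st\mu^0_{\Lambda',H}\st\mu^1_{\Lambda',H}\st\mu^1_{\Lambda,H}.
\end{equation}
The same chain holds after conditioning on $C\subset\omega$, for any $C\subset\Lambda$. In particular, the weak limits $\mu^0_H\st\mu^1_H$ as $\Lambda\uparrow S$ exist and are $\Gamma$-invariant. Replacing $H$ by $H+s$, $s>0$, makes all these measures stochastically larger. A {\it state} of $H$ is any probability measure $\mu$ with $\mu^0_H\st\mu\st\mu^1_H$.

The next lemma collects familiar properties of the pressure.

\begin{lemma}\label{pressure}
Let $H$ be an attractive potential with negligible boundary along $(\Lambda_k)$.
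\begin{enumerate}
\item The pressure $P(H)=\lim_k|\Lambda_k|^{-1}\log Z^b_{\Lambda_k}(H)$ exists and is the same for $b=0,1$. The map $s\mapsto P(H+s)$ is a continuous increasing bijection from $\mathbf R$ onto $(0,\infty)$.
\item For every state $\mu$ of $H$, $\ -|\Lambda_k|^{-1}\log\mu(\omega\cap\Lambda_k=\emptyset)\to P(H)$.
\item For $s>0$, $\ \mu^1_{H-s}\st\mu^0_H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho^b(s)=\mu^b_{H+s}(i\in\omega)$, which is positive, increasing in $s$, and independent of $i$. We have $\log Z^b_\Lambda(H)=\int_{-\infty}^0\sum_{i\in\Lambda}\mu^b_{\Lambda,H+s}(i\in\omega)\,{\rm d}s$. So (\ref{chain}) gives
$$\frac{\log Z^0_\Lambda(H)}{|\Lambda|}\leq\int_{-\infty}^0\rho^0\leq\int_{-\infty}^0\rho^1\leq\frac{\log Z^1_\Lambda(H)}{|\Lambda|}\leq\frac{\log Z^0_\Lambda(H)+\delta_\Lambda(H)}{|\Lambda|}.$$
Applying this to $H+s$, we find $P(H+s)=\int_{-\infty}^s\rho^b$ for both values of $b$. This proves Part 1. It also shows that $\rho^0=\rho^1$ almost everywhere. Ordered measures with equal one-site marginals coincide, so $\mu^0_{H+s}=\mu^1_{H+s}$ for almost every $s$, and Part 3 follows. For Part 2, (\ref{chain}) places $\mu(\omega\cap\Lambda=\emptyset)$ between $1/Z^1_\Lambda(H)$ and $1/Z^0_\Lambda(H)$.
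\end{proof}

One more notion is needed for the case of equal pressures. A finite set $C$ with $|C|\geq2$ is a {\it cell} of a potential $U$ if there are $\epsilon>0$ and a finite $B\supset C$ such that
\begin{equation}\label{cell}
U(A)-U(A\setminus\{i\})-U(A\setminus\{j\})+U(A\setminus\{i,j\})\geq\epsilon
\end{equation}
for all distinct $i,j\in C$ and all finite $A$ with $A\cap B=C$. Join two sites when they lie in a common cell. We call $U$ {\it irreducible} if the resulting graph on $S$ is connected.

\begin{theorem}\label{infinite}
Let $H_1,H_2$ be attractive potentials with negligible boundary along the same sequence, and suppose that $U=H_2-H_1$ is supermodular.
\begin{enumerate}
\item The following are equivalent:
\begin{enumerate}
\item[(a)] $P(H_1)\leq P(H_2)$;
\item[(b)] $\mu^1_{\Lambda,H_1}\st\mu^1_{\Lambda,H_2}$ for every $\Lambda$;
\item[(c)] $\mu^1_{H_1}\st\mu^1_{H_2}$;
\item[(d)] $\mu^0_{H_1}\st\mu^0_{H_2}$;
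\item[(e)] some state of $H_1$ is dominated by some state of $H_2$.
\end{enumerate}
\item If $P(H_1)<P(H_2)$, or if $P(H_1)=P(H_2)$ and $U$ is irreducible, then every state of $H_1$ is dominated by every state of $H_2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Give the sites independent uniform labels. For finite $A\ni i$, let $A_i$ consist of the sites of $A$ whose labels are at most that of $i$, and put
$$\Delta_i(A)=E[U(A_i)-U(A_i\setminus\{i\})].$$
As in Section 1, $\Delta_i$ is increasing and $U(A)=\sum_{i\in A}\Delta_i(A)$. The $\Delta_i$ are uniformly bounded, and $\Delta_{\gamma i}(\gamma A)=\Delta_i(A)$ for $\gamma\in\Gamma$. Extend $\Delta_i$ to infinite sets containing $i$ by taking increasing limits. For $A\subset\Lambda$ and finite $W\subset\Lambda^c$,
$$U(A\cup W)-U(W)=\sum_{i\in A}\Delta_i(A\cup W)+\sum_{j\in W}[\Delta_j(A\cup W)-\Delta_j(W)].$$
The last sum is nonnegative and increasing in $A$. Letting $W\uparrow\Lambda^c$, we obtain
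\begin{equation}\label{remainder}
U^1_\Lambda(A)=\sum_{i\in A}\Delta_i(A\cup\Lambda^c)+R_\Lambda(A),
\end{equation}
where $R_\Lambda$ is nonnegative and increasing.

For an attractive potential $K$ and $i\in\Lambda$, let $c^b_{\Lambda,i}(K)$ be the mean of $\Delta_i(\omega)$ under $\mu^b_{\Lambda,K}$ conditioned on $i\in\omega$. We claim that
\begin{equation}\label{sandwich}
c^0_{\Lambda',j}(K)\leq c^1_{\Lambda,i}(K)\qquad\text{for all }\Lambda\ni i,\ \Lambda'\ni j.
\end{equation}
Indeed, by transitivity we may assume $j=i$. We then compare both sides with the volume $\Lambda\cup\Lambda'$, using the conditioned form of (\ref{chain}).

Part 1). Assume (a) and fix $\Lambda$. Solve the differential equation
$$s'(t)=-\min_{i\in\Lambda}c^1_{\Lambda,i}\big(H_1+tU+s(t)\big),\qquad s(0)=0.$$
The right side is bounded and locally Lipschitz in $(t,s)$, so a $C^1$ solution exists on $[0,1]$. Put $K_t=H_1+tU+s(t)$. For increasing $\varphi$, with moments taken under $\mu^1_{\Lambda,K_t}$, (\ref{remainder}) gives
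$$\frac{\rm d}{{\rm d}t}E\varphi=\Cov(\varphi,R_\Lambda)+\sum_{i\in\Lambda}\Cov\big(\varphi,\mathbf 1_{\{i\in\omega\}}(\Delta_i+s'(t))\big).$$
The first term is nonnegative by the FKG inequality. The others are nonnegative by Lemma \ref{cov} and the choice of $s'$. Thus
\begin{equation}\label{flow}
\mu^1_{\Lambda,H_1}\st\mu^1_{\Lambda,H_2+s(1)}.
\end{equation}
On the other hand, (\ref{sandwich}) shows that for every $\Lambda'$,
$$\frac{\rm d}{{\rm d}t}\log Z^0_{\Lambda'}(K_t)=\sum_{j\in\Lambda'}\mu^0_{\Lambda',K_t}(j\in\omega)\,\big(c^0_{\Lambda',j}(K_t)+s'(t)\big)\leq0.$$
Hence $P(H_2+s(1))\leq P(H_1)\leq P(H_2)$. By Lemma \ref{pressure}, $s(1)\leq0$, and (\ref{flow}) yields (b).

Clearly (b) implies (c), and each of (c) and (d) implies (e). Part 2 of Lemma \ref{pressure} shows that (e) implies (a). It remains to derive (d) from (a). If $P(H_1)<P(H_2)$, choose $\eta>0$ with $P(H_1)\leq P(H_2-\eta)$. By what has been proved and by Lemma \ref{pressure},
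\begin{equation}\label{strict}
\mu^1_{H_1}\st\mu^1_{H_2-\eta}\st\mu^0_{H_2}.
\end{equation}
Under (a) this applies with $H_1-\epsilon$ in place of $H_1$, so $\mu^0_{\Lambda,H_1-\epsilon}\st\mu^0_{H_2}$ for all $\epsilon>0$. Letting $\epsilon\downarrow0$ and then $\Lambda\uparrow S$ gives (d).

Part 2). The case of unequal pressures is (\ref{strict}). Suppose that the pressures are equal and $U$ is irreducible. For $t\in[0,1]$, choose $\tau(t)$ so that $L_t=H_1+tU+\tau(t)$ has pressure $P(H_1)$. It suffices to find one $t$ with $\mu^0_{L_t}=\mu^1_{L_t}$, because Part 1 then gives
$$\mu^1_{H_1}\st\mu^1_{L_t}=\mu^0_{L_t}\st\mu^0_{H_2}.$$

As $\Lambda\uparrow S$, the numbers $c^0_{\Lambda,i}(L_t)$ increase to a limit $c^0(t)$, and the numbers $c^1_{\Lambda,i}(L_t)$ decrease to a limit $c^1(t)\geq c^0(t)$. These limits do not depend on $i$. For $t<u$ put $\kappa=(\tau(t)-\tau(u))/(u-t)$. Jensen's inequality and (\ref{remainder}) give
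\begin{align*}
\log\frac{Z^1_\Lambda(L_u)}{Z^1_\Lambda(L_t)}&\geq(u-t)\,(c^1(t)-\kappa)\sum_{i\in\Lambda}\mu^1_{\Lambda,L_t}(i\in\omega),\\
\log\frac{Z^0_\Lambda(L_t)}{Z^0_\Lambda(L_u)}&\geq(u-t)\,(\kappa-c^0(u))\sum_{i\in\Lambda}\mu^0_{\Lambda,L_u}(i\in\omega).
\end{align*}
Along $(\Lambda_k)$ the left sides are $o(|\Lambda_k|)$. The sums are at least a positive constant times $|\Lambda_k|$, since the potentials have bounded increments. Therefore $c^1(t)\leq\kappa\leq c^0(u)$. The open intervals $(c^0(t),c^1(t))$ are thus pairwise disjoint, and all but countably many are empty. Fix $t$ with $c^0(t)=c^1(t)$, and drop $L_t$ from the notation. We show that $\mu^0=\mu^1$.

Let $C$ be a cell, with $B$ and $\epsilon$ as in (\ref{cell}), and let $i,j\in C$ be distinct. For finite $A\supset C$, the event $A_i\cap B=C$ has probability at least $1/|B|!$. Hence $\Delta_i(A)-\Delta_i(A\setminus\{j\})\geq\epsilon'$, where $\epsilon'=\epsilon/|B|!$. It follows that $\Delta_i(\omega)-\epsilon'\mathbf 1_{\{C\subset\omega\}}$ is increasing on $\{\omega\ni i\}$, and so
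$$c^1_{\Lambda,i}-c^0_{\Lambda,i}\geq\epsilon'\big[\mu^1_\Lambda(C\subset\omega\mid i\in\omega)-\mu^0_\Lambda(C\subset\omega\mid i\in\omega)\big]\geq0.$$
Letting $\Lambda\uparrow S$, we see that
$$\mu^b(C\subset\omega\mid i\in\omega)=\mu^b(j\in\omega\mid i\in\omega)\,\mu^b(C\subset\omega\mid i,j\in\omega)$$
does not depend on $b$. Both factors are positive and increasing in $b$. Therefore
\begin{equation}\label{pair}
\mu^0(j\in\omega\mid i\in\omega)=\mu^1(j\in\omega\mid i\in\omega)
\end{equation}
whenever $i$ and $j$ lie in a common cell.

Let $V$ be a finite set that is connected in the graph defined by the cells. For $A\subset V$ put $\psi(A)=\mu^1(\omega\cap V=A)/\mu^0(\omega\cap V=A)$. Both probabilities are positive, by the bound on the increments. In finite volume this ratio is proportional to the conditional expectation of the increasing function $\exp(H^1_\Lambda-H^0_\Lambda)$, with $H=L_t$. Hence $\psi$ is increasing. Let $i,j\in V$ lie in a common cell, and let $\xi$ have the law of $\omega\cap V$ under $\mu^0(\cdot\mid i\in\omega)$. This law is MTP$_2$, so
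$$E[\psi(\xi)\mid j\in\xi]\geq E[\psi(\xi\cup\{j\})\mid j\notin\xi]\geq E[\psi(\xi)\mid j\notin\xi].$$
By (\ref{pair}) the two ends are equal. Thus $\psi(A\cup\{j\})=\psi(A)$ whenever $i\in A$. Adding sites one at a time, we get $\psi(A)=\psi(V)$ for every nonempty $A$. So $\mu^0$ and $\mu^1$ induce the same law on $V$ given $\omega\cap V\neq\emptyset$. As $V\uparrow S$ the probability of this event tends to one under both measures, and $\mu^0=\mu^1$.
\end{proof}

{\bf Example 4.} On $S=\Z^d$ let $H(A)=s|A|+\sum_{C\subset A,\,|C|\geq2}J_C$, where the $J_C\geq0$ are translation invariant and $\sum_{C\ni0}J_C<\infty$. Here $\delta_\Lambda(H)$ is the sum of the $J_C$ over sets meeting both $\Lambda$ and $\Lambda^c$, which is negligible along growing cubes. Thus strengthening the attraction in such a lattice gas at constant pressure makes its extreme states stochastically larger, although the activity $e^s$ falls. Long-range and many-body interactions are allowed.

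\section{Ising measures}

Let $G$ be an infinite connected vertex-transitive graph of finite degree $N$. Write $\partial A$ for the set of edges with exactly one end in $A$. Assume that $G$ is amenable, that is, $|\partial\Lambda_k|=o(|\Lambda_k|)$ for some sequence of finite sets. The Ising model with coupling $J\geq0$ and field $h\in\mathbf R$ has spins $\sigma_i=\pm1$ and formal weight $\exp(J\sum_{ij}\sigma_i\sigma_j+h\sum_i\sigma_i)$. Its Gibbs measures lie between the minus and plus states in the order $\st$; see Georgii et al.\ (2001). Put
$$F(J,h)=\lim_k\frac1{|\Lambda_k|}\log\sum_{\sigma\in\{\pm1\}^{\Lambda_k}}\exp\Big(J\sum_{ij}(\sigma_i\sigma_j-1)+h\sum_i\sigma_i\Big),$$
where the sums in the exponent run over the edges and vertices inside $\Lambda_k$.

Zero-field plus states with different couplings are not comparable. Liggett and Steif (2006) give a proof for $\Z^d$, and Ray and Spinka (2023) for amenable graphs. Warfheimer (2010) asked for the smallest field $\tilde h$ at which the plus state with coupling $J_2$ dominates the plus state with parameters $(J_1,h_1)$. He computed it on regular trees, where these states are Markov chains. For general graphs he gave the bounds
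\begin{equation}\label{war}
h_1-N(J_1+J_2)\leq\tilde h\leq h_1+N|J_1-J_2|.
\end{equation}

\begin{theorem}\label{ising}
Let $G$ be as above, let $J_1,J_2\geq0$, and suppose $(J_1,h_1)\neq(J_2,h_2)$. Let $\mu_1,\mu_2$ be any Gibbs measures with these parameters. Then $\mu_1\st\mu_2$ if and only if
$$h_2-h_1\geq|F(J_2,h_2)-F(J_1,h_1)|.$$
Moreover, $\tilde h$ is the unique solution of
$$F(J_2,\tilde h)\pm\tilde h=F(J_1,h_1)\pm h_1,$$
with the upper signs if $J_1\leq J_2$ and the lower signs if $J_1\geq J_2$.
\end{theorem}

\begin{proof}
Identify $\sigma$ with its set of plus spins, and put
$$H_{J,h}(A)=2h|A|-2J|\partial A|.$$
Since $-|\partial A|$ is supermodular, this is an attractive potential. The measures $\mu^0_\Lambda$ and $\mu^1_\Lambda$ are the Ising measures with minus and plus boundary conditions, and $\delta_\Lambda=4J|\partial\Lambda|$. Comparing partition functions shows that the limit $F$ exists and that $P(H_{J,h})=F(J,h)+h$.

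Flipping all spins reverses $\st$, changes $h$ to $-h$, and preserves $F$. So by Part 2 of Lemma \ref{pressure}, $\mu_1\st\mu_2$ implies both of
\begin{align}
F(J_1,h_1)+h_1&\leq F(J_2,h_2)+h_2,\label{minus}\\
F(J_2,h_2)-h_2&\leq F(J_1,h_1)-h_1.\label{plus}
\end{align}
Together these are the stated inequality.

Conversely, assume (\ref{minus}). If $J_1<J_2$, then $H_{J_2,h_2}-H_{J_1,h_1}$ is supermodular. It is also irreducible, since each pair of neighbors is a cell. If $J_1=J_2$, the difference is a multiple of $|A|$, and (\ref{minus}) is strict because $h_1\neq h_2$. In both cases Part 2 of Theorem \ref{infinite} gives $\mu_1\st\mu_2$. Flipping the spins shows that (\ref{plus}) suffices when $J_1\geq J_2$. The formula for $\tilde h$ now follows from Part 1 of Lemma \ref{pressure}.
\end{proof}

The exact threshold can be very different from the upper bound in (\ref{war}), which grows linearly in $J_2$.

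\begin{corollary}
On $G$ as above, a zero-field Gibbs measure with coupling $J_1\geq0$ is dominated by the Gibbs measures with parameters $(J_2,h)$ for all $J_2>J_1$ if and only if $h\geq F(J_1,0)/2$. In particular, $h\geq\frac12\log(1+e^{-2J_1})$ suffices.
\end{corollary}

\begin{proof}
We have
$$|h|\leq F(J,h)\leq|h|+\log(1+e^{-2J}).$$
The lower bound comes from the constant configurations. For the upper bound, bound the field term by $|h||\Lambda_k|$ and retain only the edges of a spanning forest of $\Lambda_k$ with at most $|\partial\Lambda_k|$ components. Thus the infimum over $J_2>J_1$ of $F(J_2,h)+h$ is $|h|+h$. Now use (\ref{minus}), noting that $F(J_1,0)>0$ by Lemma \ref{pressure}.
\end{proof}

\section{Random-cluster measures}

Now let $S$ be the edge set of $\Z^d$, $d\geq2$, on which the lattice symmetries act transitively. Let $\Lambda_k$ be the set of edges with both ends in the box $[-k,k]^d$. For a finite edge set $A$, let $r(A)$ be the size of a largest forest contained in $A$. Given $p\in(0,1)$ and $q\geq1$, put $v=p/(1-p)$. The free random-cluster measure on $\Lambda_k$ gives the set $A$ of open edges a weight $v^{|A|}q^{-r(A)}$. The wired measure is defined in the same way after the boundary vertices of the box are identified. Put
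$$P(p,q)=\lim_k\frac1{|\Lambda_k|}\log\sum_{A\subset\Lambda_k}v^{|A|}q^{-r(A)}.$$

Let $\phi_1,\phi_2$ be random-cluster measures with the same boundary condition. The comparison inequalities of Fortuin (1972) give $\phi_1\st\phi_2$ if
$$q_1\geq q_2\ \text{ and }\ v_1\leq v_2,\qquad\text{or}\qquad q_1\leq q_2\ \text{ and }\ v_1/q_1\leq v_2/q_2.$$
Grimmett (1995) obtained a better sufficient condition by differentiating along curves in the $(p,q)$-plane; see also Section 3.4 of Grimmett (2006). The next theorem identifies the optimal curves.

\begin{theorem}\label{fk}
Let $d\geq2$, and let $(p_1,q_1)\neq(p_2,q_2)$ be points of $(0,1)\times[1,\infty)$. For $m=1,2$, let $\phi_m$ be any measure lying stochastically between the free and wired measures on $\Z^d$ with parameters $(p_m,q_m)$. Then $\phi_1\st\phi_2$ if and only if
\begin{equation}\label{fkcrit}
0\leq P(p_2,q_2)-P(p_1,q_1)\leq\log\frac{v_2}{v_1}-\frac1d\log\frac{q_2}{q_1}.
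\end{equation}
The left inequality alone suffices if $q_1\leq q_2$, and the right one alone suffices if $q_1\geq q_2$.
\end{theorem}

\begin{proof}
The function $-r$ is supermodular, so $H(A)=|A|\log v-r(A)\log q$ is an attractive potential. The edges outside $\Lambda_k$ form a connected graph that meets the box exactly in its boundary vertices. Hence $\mu^0_{\Lambda_k,H}$ and $\mu^1_{\Lambda_k,H}$ are the free and wired measures. Also $\delta_{\Lambda_k}(H)=O(k^{d-1})$ and $P(H)=P(p,q)$. The four edges of a unit square form a cell of $-r$. To see this, let $B$ consist of all edges incident to its corners; the left side of (\ref{cell}) then equals $1$. So $-r$ is irreducible.

The closed edges have a similar description. Let $r^*(A)$ be the number of finite components left when $A$ is deleted from $\Z^d$. For large $k$ this equals $r(\Lambda_k)-r(\Lambda_k\setminus A)$, so $r^*$ is supermodular. Thus
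$$H^*(A)=-|A|\log v+r^*(A)\log q$$
is an attractive potential. The law of the closed edges is $\mu^0_{\Lambda_k,H^*}$ under the wired measure. Under the free measure it is $\mu^1_{\Lambda_k,H^*}$, because
$$(H^*)^1_{\Lambda_k}(A)=H(\Lambda_k\setminus A)-H(\Lambda_k).$$
This identity gives $\delta_{\Lambda_k}(H^*)=O(k^{d-1})$. Since $r(\Lambda_k)/|\Lambda_k|\to1/d$, it also shows that the pressure of $H^*$ is
\begin{equation}\label{dual}
P^*(p,q)=P(p,q)-\log v+d^{-1}\log q.
\end{equation}
The $2d$ edges at a vertex $x$ form a cell of $r^*$. Indeed, let $B$ be the edge set of $x+[-1,1]^d$. If only the edges at $x$ are deleted from $B$, the neighbors of $x$ remain connected to each other. Restoring one of these edges then lowers $r^*$ by one, and restoring a second has no effect. So $r^*$ is irreducible.

The inequalities (\ref{fkcrit}) say that $P(H_1)\leq P(H_2)$ and $P(H_2^*)\leq P(H_1^*)$. Both are necessary, by Part 2 of Lemma \ref{pressure}. If $q_1<q_2$, the first is sufficient by Part 2 of Theorem \ref{infinite}. If $q_1>q_2$, the second is sufficient by the same result applied to $H_2^*$ and $H_1^*$. If $q_1=q_2$, then $p_1\neq p_2$, so either inequality is strict whenever it holds, and that result applies again.
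\end{proof}

For example, fix $(p_1,q_1)$ and let $q_2>q_1$. We have $\log v-d^{-1}\log q\leq P(p,q)\leq\log(1+v)$. So the smallest $v_2$ giving domination lies between $v_1(q_2/q_1)^{1/d}$ and $(1+v_1)q_2^{1/d}$. Fortuin's inequality requires $v_2$ of order $q_2$.

Theorem \ref{fk} also constrains the critical curve. Let $p_c(q)\in(0,1)$ be the threshold for the existence of an infinite open cluster.

\begin{corollary}
On $\Z^d$, $d\geq2$, both $P(p_c(q),q)$ and $P^*(p_c(q),q)$ are nonincreasing in $q\geq1$.
\end{corollary}

\begin{proof}
Let $q<q'$. If $P(p_c(q),q)<P(p_c(q'),q')$, then by continuity $P(p,q)<P(p',q')$ for some $p>p_c(q)$ and $p'<p_c(q')$. By Theorem \ref{fk}, a subcritical measure then dominates a supercritical one, which is impossible. For $P^*$ argue in the same way with $p<p_c(q)$ and $p'>p_c(q')$, using (\ref{dual}) and the right inequality in (\ref{fkcrit}).
\end{proof}

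\section{Comparisons without symmetry}

Along a path of MTP$_2$ laws, Holley's condition asks that the score function be increasing. Lemma \ref{cov} shows that for a supermodular score this is needed only on average. No symmetry is required, but the condition is now only claimed to be sufficient.

\begin{theorem}\label{average}
Let $f_t$, for $t$ in an interval, be positive MTP$_2$ probability mass functions on the subsets of a finite set $\Lambda$, continuously differentiable in $t$. Suppose that $U_t=\partial_t\log f_t$ is supermodular and that
$$E_t[U_t(X)-U_t(X\setminus B)]\geq0\qquad\text{for all }t\text{ and all }B\subset\Lambda.$$
Then $f_t$ is stochastically increasing in $t$.
\end{theorem}

\begin{proof}
Fix $t$ and an increasing $\varphi$. Number the sites so that the weights in Lemma \ref{cov} satisfy $w_1\leq\cdots\leq w_n$, and put $w_0=0$. Write $[i]=\{1,\ldots,i\}$ and $V_i=E_tU_t(X\cap[i])$. By supermodularity, $U_t(X\cap[i])-U_t(X\cap[i-1])$ is the indicator of $i\in X$ times an increasing function. Lemma \ref{cov} and summation by parts give
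$$\frac{\rm d}{{\rm d}t}E_t\varphi=\Cov_t(\varphi,U_t)\geq\sum_{i=1}^nw_i(V_i-V_{i-1})=\sum_{i=1}^n(w_i-w_{i-1})(V_n-V_{i-1})\geq0.\qedhere$$
\end{proof}

Liggett and Steif (2006) and Warfheimer (2010) showed that on regular trees the zero-field plus states increase with the coupling above its critical value. Ray and Spinka (2023) proved monotonicity on every nonamenable graph of bounded degree for sufficiently large couplings. They also constructed invariant monotone couplings, which we do not. Theorem \ref{average} gives a single explicit threshold covering both monotonicity results.

\begin{corollary}
Let $G$ be an infinite connected graph with degrees at most $N$ and with $\iota=\inf|\partial B|/|B|>0$, the infimum being over finite nonempty $B$. For fixed $h\geq0$, the Ising plus state is stochastically increasing in $J$ on the range $e^{2J}\geq N/\iota$. The same holds in every finite volume with plus boundary condition.
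\end{corollary}

\begin{proof}
It is enough to treat a finite volume $\Lambda$. Up to an additive constant, the score in $J$ is $-2$ times the number of edges whose ends disagree, and this is supermodular. We must check that setting the spins of $B\subset\Lambda$ to $-1$ does not lower the expected number of such edges.

The inequalities of Griffiths (1967) give $E\sigma_i\geq0$, and $E\sigma_i\sigma_j\geq\tanh J$ for every edge $ij$. At most $(N|B|+|\partial B|)/2\leq(1+N/\iota)|\partial B|/2$ edges meet $B$. Before the change, each disagrees with probability at most $1/(1+e^{2J})$, for an expected total of at most $|\partial B|/2$. After the change, each edge of $\partial B$ disagrees with probability at least $1/2$.
\end{proof}

The constant $N/\iota$ cannot be lowered in general. On the $N$-regular tree with $N\geq3$ we have $\iota=N-2$, and $e^{2J}=N/(N-2)$ is the critical point. Below it, the zero-field measures for different $J$ are distinct and have the same one-site marginals, so they are not comparable.

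\end{document}
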